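## MATHEMATICS

Claude

*Autonomous unpublished manuscript*

### ON THE NUMBER OF CHANGES OF THE ACTIVE BASES IN BAKHTIN'S PROBLEM

I. A. Bakhtin [1] showed how to minimize the function

$$\Phi=\sum_{j=1}^L\prod_{i=1}^N\alpha_{ij}^{x_{ij}}\tag{1}$$

under the conditions

$$\sum_{j=1}^L x_{ij}=tm_i,\qquad x_{ij}\ge 0\qquad(i=1,\dots,N;\ j=1,\dots,L),\tag{2}$$

with fixed positive resources $tm_i$. He calls a base $\alpha_{ij}$ *active* if $x_{ij}>0$ at the optimal point. Here we let $t$ run from $0$ to $\infty$, so that the resources grow in fixed proportions, and ask how many different sets of active bases appear.

For $N=1$ an active base stays active, so there are at most $L$ sets. We prove that, for bases in general position, the largest possible number has exact order $L^N$ when $N$ is fixed, and exact order $N^{L-1}$ when $L$ is fixed. For $N=2$ it equals $L^2$. In contrast, if the bases are independent random variables with uniformly bounded densities on a fixed closed subinterval of $(0,1)$, the mean number is $O(NL\ln(2NL))$.

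Finite methods for a single value of $t$ were also given by Einbu [2] and Washburn [3]. I know of no earlier estimates for the present question when $N>1$. Exponentially long solution paths are known for network flows (Zadeh [4], Klimm and Warode [5]). Those examples add two nodes each time the number of pieces is multiplied, whereas the exact order requires a factor of order $L$ from every single resource. The closest sharp result is the theorem of Rörig, Witte and Ziegler [6] that a plane section of a $d$-dimensional zonotope with $n$ freely chosen zones can have of order $n^{d-1}$ vertices. The nested scales of Section 3 follow the general idea of [4, 6].

Throughout, unless stated otherwise, $0<\alpha_{ij}<1$ and the bases are in **general position**. This means that the alternating sum of the numbers $\ln|\ln\alpha_{ij}|$ is nonzero around every cycle of the complete bipartite graph on the rows $i$ and columns $j$.

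**1.** Put

$$a_{ij}=|\ln\alpha_{ij}|,\qquad b_{ij}=\ln a_{ij},\qquad u_j=\sum_i a_{ij}x_{ij},\qquad w_j=e^{-u_j},$$

and write Bakhtin's characteristic numbers as $h_i=e^{-\pi_i}$. His optimality conditions become linear:

$$\pi_i+b_{ij}\le u_j,\quad\text{with equality if }x_{ij}>0.\tag{3}$$

Since $\Phi=\sum e^{-u_j}$ is convex, (2) and (3) are necessary and sufficient.

Strict convexity in $u$ determines the $u_j$, and hence $\pi_i=\min_j(u_j-b_{ij})$. By general position, the pairs giving equality in (3) form a forest. Removing its leaves one at a time determines all $x_{ij}$. Thus the optimal point is unique, and therefore continuous in $t$.

Let $A(t)=\{(i,j):x_{ij}>0\}$ be the **active set**. It is a forest meeting every row. By the linearity of (2)–(3), each active set occupies an interval of values of $t$, possibly a single point, and $x,u,\pi$ are affine there. Denote by $K(N,L)$ the largest number of different sets $A(t)$, $t>0$, over all bases and all $m_i>0$.

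For a component $C$ of $A(t)$ put $W_C=\sum_{j\in C}w_j$ and $\bar u_C=W_C^{-1}\sum_{j\in C}w_ju_j$. Since $h_i=a_{ij}w_j$ on the edges of $C$,

$$W_C\bar u_C=\sum_{(i,j)\in C}h_ix_{ij}=t\sum_{i\in C}h_im_i.\tag{4}$$

While the active set is constant, all $\pi_i$ and $u_j$ in $C$ have the same derivative, and $\sum_{j\in C}w_ju_j'=\sum_{i\in C}h_im_i$. Consequently

$$t\pi_i'=tu_j'=\bar u_C>0\qquad(i,j\in C).\tag{5}$$

In particular, a column that has become active ($u_j>0$) stays active.

If all $b_{ij}$ lie in an interval of length $\Lambda$, then

$$|u_j-u_l|\le\Lambda\quad\text{for all }j,l.\tag{6}$$

Indeed, if $u_j>u_l$, some $x_{ij}$ is positive, and (3) gives $u_j-b_{ij}\le u_l-b_{il}$.

In constructing examples we shall allow $a_{ij}=0$, that is, $b_{ij}=-\infty$, and shall not require general position. Call a solution of (2)–(3) **strict** if its active set is a forest and all the other inequalities (3) are strict.

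**Lemma 1.** *If one matrix $a_{ij}\ge0$ and one positive vector $m$ admit, for various $t>0$, strict solutions with $R$ different active sets, then $K(N,L)\ge R$.*

*Proof.* Let $A$ be a forest meeting every row, with $a_{ij}>0$ on its edges. The equations (2) and the equalities (3) on $A$ form a square linear system for the $\pi_i$ and the $x_{ij}$, $(i,j)\in A$.

This system is nonsingular. In a solution of the homogeneous system, the $\pi_i$ and $u_j$ of a component have a common value $v$. Choose positive numbers $h_i,w_j$ with $h_i=a_{ij}w_j$ on the edges of this tree. Then $v\sum w_j=\sum_i h_i\sum_jx_{ij}=0$. So $v=0$, and removing leaves gives $x=0$.

Each strict solution therefore survives a small change of the matrix, with the same active set. An arbitrarily small change makes the matrix positive and puts it in general position. ∎

**2.** We begin with the upper estimate. Put

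$$D_\ell=\sum_{k=0}^{\min(N,\ell)-1}\frac{(N+\ell-2-k)!}{k!\,(N-1-k)!\,(\ell-1-k)!}.\tag{7}$$

**Theorem 1.** *We have $K(N,L)\le D_1+\dots+D_L$. For $N=2$ equality holds: $K(2,L)=L^2$.*

*Proof.* By (5), for each $\ell$ at most one set $J$ of exactly $\ell$ active columns occurs. Consider the polyhedron

$$\{(\pi,u)\in\mathbb R^N\times\mathbb R^J:\ \pi_i+b_{ij}\le u_j\},$$

modulo addition of a common constant to all coordinates. Develin and Sturmfels [7, §4] proved that in general position the number of its bounded faces of dimension $k$ is the $k$-th term of (7).

The constraints that are tight at any point form a forest, so they are linearly independent. Hence every subset of them is exactly the set of constraints tight on some face. In particular, different sets $A(t)$ with column set $J$ give different faces. These faces are bounded, because $A(t)$ meets every row and every column of $J$. This proves the inequality.

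For $N=2$ we have $D_\ell=2\ell-1$. Take $m_1=m_2=1$, and put $\gamma_j=a_{2j}/a_{1j}$ and $\varkappa=h_2/h_1$. Column $j$ uses only row 1 if $\varkappa>\gamma_j$, and only row 2 if $\varkappa<\gamma_j$.

We construct by induction a matrix with $\ell$ columns and $\ell^2$ active sets, in which $\gamma_\ell$ is the largest or smallest ratio and column $\ell$ uses both rows for all large $t$. For $\ell=1$ any column will do. For the inductive step, interchange the rows if necessary so that $\gamma_\ell$ is largest. Append the column $(\varepsilon,\varepsilon\gamma)$ to the matrix $(a_{ij})$, where $\gamma>0$ is less than all the old ratios.

For small $\varepsilon$, the new column stays inactive until all $\ell^2$ old sets have appeared and column $\ell$ has entered its final state. By (6) it does eventually become active. Immediately afterwards column $\ell$ still uses both rows, so $\varkappa=\gamma_\ell$.

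As $t\to\infty$, (6) gives $u_j\le\varepsilon(1+\gamma)t+O(1)$ for every $j$. For small $\varepsilon$ and large $t$, the old columns together therefore receive less than $t$. Both rows must then serve the new column, and $\varkappa=\gamma$.

In between, $\varkappa$ passes through each of the $\ell$ gaps between the ratios. Every column with an intermediate ratio passes continuously from row 1 to row 2 while remaining active, so at some moment it uses both. Together with the two end states, this gives $2\ell+1$ new active sets. ∎

**3.** The lower estimates rest on an auxiliary network. Fix integers $n\ge2$ and $p\ge1$. The nodes are $1,\dots,n$. For $i<k$ there are $p$ **links** $\xi=(i,k,r)$, $r=1,\dots,p$, directed from $i$ to $k$. Such a link has a size $s_\xi=s_i$, to be chosen, and a threshold

$$\theta_\xi=\begin{cases}2rg_i,&k=i+1,\\(2r+1)g_i,&k>i+1,\end{cases}\qquad g_i=(4p)^{-i}.$$

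Given $\rho=(r_1,\dots,r_{n-1})\in\{1,\dots,p\}^{n-1}$, call the link $(i,k,r)$ **full** if $r<r_i$, **open** if $r=r_i$ and $k=i+1$, and **empty** otherwise.

The full links from node $i$ deliver equal amounts to all later nodes. This will allow the later nodes to repeat their whole sequence of states for each value of $r_i$.

**Lemma 2.** *For every $\bar c>0$ there are sizes $s_i>0$ with the following property. Let the positive numbers $c_i,d_i$ satisfy*

$$c_2=\dots=c_n=c\le\bar c,\qquad d_2=\dots=d_n=d,\qquad c_1d\ne cd_1.$$

*Then for every $\rho$ there are numbers $y_i,f_\xi,\tau$ such that*

$$c_iy_i+\sum_{\xi\text{ leaving }i}f_\xi-\sum_{\xi\text{ entering }i}f_\xi=d_i\tau\qquad(i=1,\dots,n),\tag{8}$$

*and, for each link $\xi$ from $i$ to $k$,*

$$\begin{array}{lll}
f_\xi=0,&y_i-y_k<\theta_\xi&\text{if }\xi\text{ is empty},\\
0<f_\xi<s_\xi,&y_i-y_k=\theta_\xi&\text{if }\xi\text{ is open},\\
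f_\xi=s_\xi,&y_i-y_k>\theta_\xi&\text{if }\xi\text{ is full}.
\end{array}\tag{9}$$

*For fixed $\rho$ and $\tau$, the equalities in (8)–(9) form a nonsingular square system for $y,f$.*

*Proof.* Put $s_{n-1}=1$ and $s_{k-1}=\bar c+1+2nps_k$. Set $y_i-y_{i+1}=2r_ig_i$. Since $\sum_{l>i}2pg_l<g_i$, we have

$$2r_ig_i<y_i-y_k<(2r_i+1)g_i\qquad(k>i+1).$$

This gives all the conditions on $y$ in (9). Also $0\le y_k-y_n<1$ for every $k$.

Write $F_i=(r_i-1)s_i$, and let $\varphi_i$ be the value of $f$ on the open link leaving $i$. We first satisfy (8) at the nodes $n,n-1,\dots,2$ with $\tau=0$. Take $\varphi_{n-1}=1/2$, and define $y_n$ by the equation at node $n$:

$$cy_n=F_1+\dots+F_{n-1}+\tfrac12.$$

For $2\le k\le n-1$ the equation at node $k$ is

$$cy_k+(n-k)F_k+\varphi_k=F_1+\dots+F_{k-1}+\varphi_{k-1}.$$

Subtracting the preceding equation cancels $F_1,\dots,F_{k-1}$ and leaves

$$\varphi_{k-1}=c(y_k-y_n)+\tfrac12+\sum_{i=k}^{n-1}F_i+(n-k)F_k+\varphi_k.$$

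By downward induction, $0<\varphi_{k-1}<\bar c+1+2nps_k=s_{k-1}$.

Let $\omega$ be the resulting left side of (8) at node 1. Add a constant $\eta$ to all $y_i$, and choose $\eta,\tau$ so that $c\eta=d\tau$ and $\omega+c_1\eta=d_1\tau$. This is possible because $c_1d\ne cd_1$. Now (8) and (9) hold.

Finally, the open links form a path through all nodes, so they fix the differences of the $y_i$. The sum of the equations (8) fixes the remaining constant, and then (8) fixes the $\varphi_i$ successively. This proves nonsingularity. ∎

**4.** We now realize this network in the problem (1)–(2), first with the rows as nodes and then with the columns as nodes.

**Theorem 2.** *For $N,L\ge2$ and every integer $p\ge1$,*

$$K(N,L)\ge(2p-1)p^{N-1}\quad\text{if}\quad L\ge p\binom{N+1}2+N-1,\tag{10}$$

$$K(N,L)\ge p^{L-1}\quad\text{if}\quad N\ge p\binom L2+L.\tag{11}$$

*Consequently $K(N,L)=\Theta(L^N)$ for each fixed $N$, and $K(N,L)=\Theta(N^{L-1})$ for each fixed $L$.*

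*Proof.* All entries $a_{ij}$ not specified below are zero.

For (10) take $n=N$ and all $m_i=1$. Call a column *private* if it has just one nonzero entry. For each odd $\nu\in\{0,\dots,2p-1\}$, give row 1 a private column with $b=-\nu$. For each even $\nu$ in this range, give such a column to each of the rows $2,\dots,N$. This uses $Np$ columns.

By (3), such a column receives $e^\nu(\pi_i-\nu)^+$ from its row. Let $G_1(\pi_1)$ be the total for row 1, and $G(\pi_i)$ the total for any other row. Then

$$H(\pi):=G(\pi)-G_1(\pi)=\sum_{\nu=0}^{2p-1}(-1)^\nu e^\nu(\pi-\nu)^+.$$

For $0\le\nu\le2p-1$,

$$H(\nu+1)=(-1)^\nu e^\nu(1-2e^{-1}+3e^{-2}-\cdots).$$

The bracket is a finite alternating sum with decreasing terms, so it is positive. Thus $H$ has a simple zero $\pi^*$ in each of the $2p-1$ intervals $(1,2),\dots,(2p-1,2p)$. At each zero put

$$t^*=G(\pi^*)=G_1(\pi^*),\qquad c_1=G_1'(\pi^*),\qquad c=G'(\pi^*).$$

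These numbers are positive, and $c_1\ne c$. Apply Lemma 2 with all $d_i=1$ and with $\bar c$ the largest of the values $c$. The same sizes then serve for all the zeros.

Let $\delta>0$ be small. For $s>0$ let $B(s)$ be the larger root of $Be^{-B}=\delta s$, so that $B(s)\to\infty$ as $\delta\to0$. For each link $\xi$ from $i$ to $k$ add a column with

$$b_{i\xi}=B(s_\xi)-\delta\theta_\xi,\qquad b_{k\xi}=B(s_\xi).$$

Let $Q_k=p(s_1+\dots+s_{k-1})$ be the total size of the links entering $k$. Give each row $k<N$ one more private column, with $b=B(Q_N-Q_k)$. There are now $p\binom{N+1}2+N-1$ columns. Any remaining columns are left zero.

Fix a zero $\pi^*$ and a vector $\rho$, and take $\tau$ from Lemma 2. We seek a solution of (2)–(3) with

$$t=t^*+\delta(Q_N+\tau),\qquad\pi_i=\pi^*+\delta y_i.$$

The column of an empty link from $i$ to $k$ is served by row $k$, and that of a full link by row $i$. Put $f_\xi=0$ and $f_\xi=s_\xi$ respectively. The column of an open link is served by both rows, with $y_i-y_k=\theta_\xi$ and $x_{i\xi}=\delta f_\xi$.

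Below, $o(1)$ denotes an affine function of the unknowns $y,f$ whose coefficients tend to zero with $\delta$. A column served by row $i$ alone, with $b=B(s)+O(\delta)$, receives

$$(\pi_i+b)e^{-b}=\delta(s+o(1)).$$

In the same way, an open link has $x_{k\xi}=\delta(s_\xi-f_\xi+o(1))$. Since $G$ and $G_1$ are affine near $\pi^*$, row $i$ spends in total

$$t^*+\delta\Big(c_iy_i+Q_N+\sum_{\xi\text{ leaving }i}f_\xi-\sum_{\xi\text{ entering }i}f_\xi+o(1)\Big).$$

The equations (2) are therefore the equations (8) up to terms $o(1)$. By nonsingularity they have a solution tending to that of Lemma 2.

For small $\delta$ this solution is strict. All the prescribed amounts are positive, and $\pi^*$ is not an integer. For a link column,

$$(\pi_i+b_{i\xi})-(\pi_k+b_{k\xi})=\delta(y_i-y_k-\theta_\xi)$$

has the required sign by (9). The active set is a forest, since only the columns of open links use two rows.

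The active set determines both $\pi^*$ and $\rho$, and one $\delta$ works for all the finitely many choices. Lemma 1 gives (10).

For (11) take $n=L$. Put $\lambda_1=2$ and $\lambda_2=\dots=\lambda_L=1$, and apply Lemma 2 with $c_k=e^{-\lambda_k}$ and $d_k=\lambda_kc_k$. Each link $\xi$ from $i$ to $k$ now becomes a row, with

$$m_\xi=\delta s_\xi,\qquad b_{\xi i}=\lambda_i+\delta\theta_\xi,\qquad b_{\xi k}=\lambda_k.$$

For each column $k$ add a row serving only this column, with $b=0$ and $m=\lambda_k-\delta S_k/c_k$. Here $S_k$ is the total size of the links leaving $k$. If more rows are needed, divide the resource of one of these last rows among several copies of it.

Given $\rho$ and the corresponding $\tau$, put

$$t=1+\delta\tau,\qquad u_k=\lambda_k+\delta y_k,\qquad x_{\xi k}=t\delta f_\xi,\qquad x_{\xi i}=t\delta(s_\xi-f_\xi),$$

and impose the equalities in (9). The equation defining $u_k$, multiplied by $c_k/\delta$, is again (8) up to $o(1)$. Moreover,

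$$(u_i-b_{\xi i})-(u_k-b_{\xi k})=\delta(y_i-y_k-\theta_\xi).$$

As before, for small $\delta$ we obtain strict solutions with $p^{L-1}$ different active sets. This proves (11).

The upper estimate of Theorem 1 is asymptotic to $2^{N-1}L^N/N!$ for fixed $N$, and to $(2N)^{L-1}/(L-1)!$ for fixed $L$. Together with (10), (11) and the evident values $K(1,L)=L$ and $K(N,1)=1$, this proves the last assertion. ∎

**5.** Random errors in the bases remove this behavior. We use the bounded-density model of Beier and Vöcking, in the form applied to linear flows by Brunsch, Cornelissen, Manthey, Röglin and Rösner [8]. The device of replacing one coefficient by its extreme value is also taken from [8]. The quantity followed there is monotone. Ours is not, and the main step is to estimate its variation.

**Theorem 3.** *Let the numbers $b_{ij}=\ln|\ln\alpha_{ij}|$ be independent, with values in a common interval of length $\Lambda\ge1$ and densities at most $\psi/\Lambda$. Fix any $m_i>0$. As $t$ runs over $(0,\infty)$, the mean number of times a given base changes between active and inactive is at most*

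$$\psi\,\big(10+\ln(\psi NL)\big).\tag{12}$$

*Hence the mean number of active sets is at most $1+\psi NL\big(10+\ln(\psi NL)\big)$.*

*Proof.* Necessarily $\psi\ge1$. After changing units we may assume that $0\le b_{ij}\le\Lambda$ and $\sum m_i=L$. The average of the $u_j$ then lies between $t$ and $e^\Lambda t$. By (6), the number $\mu(t)=\min_j u_j$ satisfies

$$t-\Lambda\le\mu\le e^\Lambda t.\tag{13}$$

Fix $(i,j)$. Form an auxiliary problem by replacing $b_{ij}$ with $0$, and in it put $\sigma(t)=u_j-\pi_i$. Almost surely both problems are in general position and $b_{ij}>0$.

The base $\alpha_{ij}$ is inactive in the original problem exactly when $\sigma(t)\ge b_{ij}$. Indeed, if it is inactive, the original optimal point satisfies (3) for the auxiliary problem too, with the same $u,\pi$. Conversely, if $\sigma(t)\ge b_{ij}>0$, the auxiliary optimal point has $x_{ij}=0$ and satisfies (3) for the original problem.

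The function $\sigma$ has finitely many linear pieces and is independent of $b_{ij}$. A piece meets the level $b_{ij}$ with probability at most $\psi/\Lambda$ times the length of its range. It therefore suffices to prove

$$\mathbf E\int_0^\infty|\sigma'|\,dt\le\Lambda\big(10+\ln(\psi NL)\big).\tag{14}$$

From now on everything refers to the auxiliary problem, for which (6) and (13) also hold. We first show that, for each fixed $t$,

$$\mathbf E\sum_{C\not\ni j}\bar u_C\le2\psi NL,\tag{15}$$

where the sum is over the components not containing column $j$.

Put $Z_{kl}=h_kx_{kl}/W_C$ if $(k,l)$ is an edge of such a component $C$, and $Z_{kl}=0$ otherwise. In particular $Z_{ij}=0$. By (4), the sum in (15) equals $\sum Z_{kl}$.

Take $(k,l)\ne(i,j)$ and vary $b_{kl}$ over $[0,\Lambda]$, keeping the other entries fixed. The vector $u$ varies continuously. Almost surely, general position fails at only finitely many values. For every forest, the solution of the linear system in Lemma 1 is analytic in $b_{kl}$ on the whole real line. Hence $[0,\Lambda]$ splits into finitely many intervals with constant active set in their interiors.

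If $(k,l)$ is inactive on such an interval, $u$ is constant there. Otherwise, removing this edge divides its component $C$ into two parts. By (3), the derivatives of the coordinates of $\pi,u$ with respect to $b_{kl}$ equal some number $v$ on the part containing column $l$. They equal $v-1$ on the part containing row $k$, and $0$ outside $C$.

Differentiate the equations defining $u$, and add them over $C$ with weights $w$. Since the row sums are fixed, we obtain

$$vW_C-\widetilde W=h_kx_{kl},$$

where $\widetilde W\ge0$ is the sum of the weights in the part containing row $k$. Thus $v\ge h_kx_{kl}/W_C$, and in every case

$$\frac{\partial(u_l-u_j)}{\partial b_{kl}}\ge Z_{kl}.$$

Integration and (6) give $\int_0^\Lambda Z_{kl}\,db_{kl}\le2\Lambda$. So $\mathbf EZ_{kl}\le2\psi$, which proves (15).

Now put $U=\psi NL\Lambda$, and divide the $t$-axis into three intervals according to the value of the nondecreasing function $\mu$.

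While $\mu\le\Lambda$, all coordinates of $u$ lie in $[0,2\Lambda]$. The monotone functions $u_j$ and $\pi_i=\min_l(u_l-b_{il})$ each increase by at most $2\Lambda$. This interval contributes at most $4\Lambda$ to (14).

When $\mu>\Lambda$, all columns are active. By (5) and (6), for almost every such $t$,

$$t|\sigma'|\le\Lambda,\qquad t\mu'\ge\mu.$$

Hence the interval where $\Lambda<\mu<U$ contributes at most $\Lambda\ln(U/\Lambda)=\Lambda\ln(\psi NL)$.

Finally let $\mu\ge U$. By (13), $t\ge Ue^{-\Lambda}$ and $\mu\ge t/2$. By (5), $\sigma'$ can be nonzero only if the component of row $i$ does not contain column $j$. The sum in (15) is then at least $\max(U,t/2)$. By Markov's inequality, the mean contribution of this last interval is at most

$$\int_{Ue^{-\Lambda}}^\infty\frac{\Lambda}{t}\cdot\frac{2\psi NL}{\max(U,t/2)}\,dt=2(\Lambda+\ln2+1)\le6\Lambda.$$

This proves (14), and hence (12). Every change of the active set changes the status of at least one of the $NL$ bases, which gives the last assertion. ∎

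We close with a comparison. For fixed $N$, Theorem 2 implies that a single base can change its status at least a constant times $L^{N-1}$ times, although all the characteristic numbers $h_i$ decrease monotonically. Under the hypotheses of Theorem 3 with $\psi$ fixed, the corresponding mean is at most logarithmic. The constants in the upper and lower estimates of $K(N,L)$ differ, and its leading coefficient for fixed $N\ge3$ is not determined here.

**References**

1. I. A. Bakhtin, *On the optimal values and points of one nonlinear function*, Dokl. Akad. Nauk SSSR (1963); SovietRxiv ru-196301.43997.
2. J. M. Einbu, *A finite method for the solution of a multi-resource allocation problem with concave return functions*, Math. Oper. Res. **9** (1984).
3. A. R. Washburn, *Finite method for a nonlinear allocation problem*, J. Optim. Theory Appl. **85** (1995).
4. N. Zadeh, *A bad network problem for the simplex method and other minimum cost flow algorithms*, Math. Programming **5** (1973).
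5. M. Klimm, P. Warode, *Parametric computation of minimum-cost flows with piecewise quadratic costs*, Math. Oper. Res. **47** (2022).
6. T. Rörig, N. Witte, G. M. Ziegler, *Zonotopes with large 2D-cuts*, Discrete Comput. Geom. **42** (2009); arXiv:0710.3116.
7. M. Develin, B. Sturmfels, *Tropical convexity*, Doc. Math. **9** (2004); arXiv:math/0308254.
8. T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin, C. Rösner, *Smoothed analysis of the successive shortest path algorithm*, SIAM J. Comput. **44** (2015); arXiv:1501.05493.
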